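# Drive vs. Decay Without Decoupling: On the Rank Budget of Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The drive–decay theory of De Melo Costa et al. (2026) bounds the rank of the representation that a linear Joint-Embedding Predictive Architecture (JEPA) grows out of collapse. It requires commuting data covariances and a symmetric predictor. We show that the bound is fragile: an arbitrarily small commutator can turn a budget of one into full rank. We then prove a budget that needs no commutation of the covariances. Let $r_\star$ be the matching number of the super-critical modes, which never exceeds the earlier budget and can be far smaller. For a symmetric predictor and any masked data, the singular values of the growing component decay geometrically beyond $r_\star$, at all times and with an optimal constant in the exponent. Its effective rank is therefore at most $r_\star$ times two logarithms, and no spectral gap is needed. In the commuting case $r_\star$ is the exact generic rank. For an arbitrary invertible predictor, we bound the effective rank of every growing mode by the matching number of the nearly super-critical modes times the logarithm of the largest drive-to-decay ratio. This logarithm is necessary.

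## 1 Introduction

A JEPA learns by predicting the embedding of one view from the embedding of another, with targets supplied by an exponential moving average (EMA) of the encoder. The zero encoder minimises this objective, so training can collapse.

De Melo Costa et al. (2026) linearise the dynamics at zero and give each pair of a data mode $k$ and a predictor mode $\ell$ a ratio $\mu_{k\ell}$ of drive to decay. By their main result (Corollary 3.3), the modes that escape are those in $\mathcal U=\{(k,\ell):\mu_{k\ell}>1\}$, and the growing component of the encoder satisfies

$$\operatorname{rank}W_+(t)\le r_{\rm tight}:=\min(|\pi_k\mathcal U|,|\pi_\ell\mathcal U|),$$

where $\pi_k,\pi_\ell$ are the coordinate projections. The effective rank of the encoder obeys the same bound asymptotically.

Their proof assumes exact *spectral decoupling*. Under feature masking, this means that the predictor is symmetric and that any two features with a non-zero cross moment have equal second moments. The authors measure how far their data depart from this condition and leave the coupled analysis open.

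Is there still a rank budget when the modes interact? We show that there is, provided rank is measured through the size of the singular values. Our contributions are:

- **A criterion and a budget for non-commuting data.** With a symmetric drive, the factorised ratio still counts the unstable directions exactly (Theorem 3.2). The spectrum of $W_+(t)$ decays geometrically beyond the matching number of $\mathcal U$, uniformly in time, initialisation and EMA rate (Theorem 3.3).
- **Matching obstructions.** The algebraic bound fails under arbitrarily weak coupling, and the constant in our decay rate cannot be improved (Theorem 3.4).
- **A budget for arbitrary predictors.** With neither symmetry nor commutation, every growing mode obeys an effective-rank bound free of dimensions and condition numbers (Theorem 3.5).

## 2 Related Work

**Training dynamics of non-contrastive learning.** The mode analysis of Tian et al. (2021) uses isotropic data, and that of Littwin et al. (2024) uses diagonal covariances. Ponce et al. (2025) describe equilibria for general covariances. Arbel et al. (2026) classify stable equilibria for an optimal regularised predictor with stop-gradient. These works do not bound the rank of the component that grows from collapse. Without decoupling, De Melo Costa et al. (2026, Theorems A.1–A.3) reduce the Jacobian to a quadratic pencil and give collapse and escape certificates, but no mode count or rank bound.

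**Low-rank structure of matrix equations.** Beckermann and Townsend (2017) bound the singular values of solutions of Sylvester equations by Zolotarev numbers. Our eigenvalue equation has a third, non-commuting term. For self-adjoint problems with several such terms, Kressner and Uschmajew (2016) obtain algebraic decay for an extremal eigenvector, at a rate that depends on the relative spectral gap. Gaps also govern the width estimates of Srivastava (2026) for parametric eigenvectors. Theorem 3.3 gives geometric decay on the entire unstable subspace without a gap.

**Borrowed tools.** The mode count is a Kelvin–Tait–Chetaev inertia argument. The link between generic rank and matchings is classical (Edmonds, 1967). Lemma B.2 combines three known ideas:

- holomorphic dependence of spectral projections on an accretive factor (Axelsson et al., 2006);
- bounding a rational function through its Hankel operator (Glover, 1984);
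- interpolation at the zeros of a Blaschke product (Fisher and Micchelli, 1980).

## 3 Theoretical Analysis of Non-Commuting JEPA Dynamics

### 3.1 Linear Model

Let $W,W_a\in\mathbb R^{d\times N}$ be the context and target encoders, and let $W_p\in\mathbb R^{d\times d}$ be a fixed invertible predictor. For an input $x$ with context view $x_1$, and a mean target mask $\bar M_2$, put

$$A=\mathbb E[x_1x_1^\top]\succ0,\qquad C=\mathbb E[xx_1^\top],\qquad P=W_p^\top W_p,\qquad Q=W_p^\top\bar M_2 .$$

With EMA rate $\beta>0$, the flow of De Melo Costa et al. is

$$\dot W=-PWA+QW_aC,\qquad \dot W_a=\beta(W-W_a).\tag{1}$$

Let $\mathcal J$ be its generator. We write $W=W_++W_-$, where the *growing component* $W_+$ belongs to the eigenvalues of $\mathcal J$ with positive real part. The context embeddings have second moment $ZZ^\top$, where $Z=WA^{1/2}$.

In the *masking model*, features are kept independently with probability $p\in(0,1)$. With $\Sigma=\mathbb E[xx^\top]$ and $D=\operatorname{diag}\Sigma$,

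$$C=p\Sigma,\qquad A=pC+p(1-p)D,\qquad \bar M_2=p_{tgt}I.\tag{2}$$

Let $\kappa$ be the condition number of $A$. In the masking model, let $\chi$ be the condition number of $D$; otherwise set $\chi=\kappa$. Since $\operatorname{diag}A=pD$ in (2), we always have $\chi\le\kappa$.

Singular values $\sigma_k(\cdot)$ are listed in decreasing order and padded with zeros, and $\|\cdot\|_*$ is the nuclear norm. For $X\ne0$, the effective rank $\operatorname{ERank}(X)$ is the exponential of the entropy of $(\sigma_k(X)/\|X\|_*)_k$.

### 3.2 Jacobian Stability Analysis

**Assumption 3.1 (Symmetric drive).** The matrices $C$ and $Q$ are symmetric, and $PQ=QP$.

This is the hypothesis of the earlier corollary with the condition $AC=CA$ deleted. In the masking model it holds for every data distribution once $W_p$ is symmetric. Section 3.4 drops it.

Let $v_\ell$ be a common orthonormal eigenbasis of $P$ and $Q$, with eigenvalues $p_\ell$ and $q_\ell$. Let $\rho_k$ be the eigenvalues of $A^{-1}C$, which are real. Define

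$$\mu_{k\ell}=\rho_k\cdot\frac{q_\ell}{p_\ell},\qquad \mathcal U=\{(k,\ell):\mu_{k\ell}>1\}.$$

When $A$ and $C$ commute, these are the ratios of De Melo Costa et al.

**Theorem 3.2 (Exact count).** *Under Assumption 3.1, for every $\beta>0$, the generator $\mathcal J$ has exactly $|\mathcal U|$ eigenvalues with positive real part, counted with multiplicity. They are real and semisimple. The component $W_-(t)$ is bounded, and it decays exponentially if no $\mu_{k\ell}$ equals $1$.*

The proof is in Appendix A.

### 3.3 Rank budget for arbitrary data

An *$(i,j)$-cover* is a set of $i$ predictor modes and $j$ data modes that meets every pair in $\mathcal U$. Let $r_\star$ be the least possible $i+j$. By König's theorem, $r_\star$ is the size of a largest matching in $\mathcal U$.

Covers that use only one side give $r_\star\le r_{\rm tight}$, and the gap can be large. For $A=\bar M_2=I$, $C=\operatorname{diag}(4,1,\dots,1)$ and $W_p=\operatorname{diag}(\tfrac12,2,\dots,2)$, we have $r_\star=2$ and $r_{\rm tight}=\min(d,N)$.

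For $n\ge1$ put

$$\delta_n=\min\left\{2\exp\Big(-\frac{\pi^2(n-1)}{\log(16\chi)}\Big),\ \Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{n}\right\}.$$

**Theorem 3.3 (Rank budget without decoupling).** *Under Assumption 3.1, the following hold for every $\beta>0$, every initial state and every $t\ge0$.*

*(a) For every $(i,j)$-cover and every $n\ge1$,*

$$\Big(\sum_{k>i+jn}\sigma_k(W_+(t))^2\Big)^{1/2}\le\varepsilon_n\|W_+(t)\|_F,\qquad \varepsilon_n=8(n+1)\,j^{3/2}\kappa^{1/2}\chi\,\delta_n .$$

*(b) If $W_+(t)\ne0$, then for an absolute constant $c_0$,*

$$\operatorname{ERank}(W_+(t))\le c_0\,r_\star\log(2\chi)\log(2\kappa r_\star).$$

*The same bound holds for $\limsup_{t\to\infty}\operatorname{ERank}(W(t))$, and with $Z$ in place of $W$.*

*(c) If $AC=CA$, then $\operatorname{rank}W_+(t)\le r_\star$. For each $t$, equality holds for almost every initial state.*

The proof is in Appendix B. The constants do not involve $d$, $N$, $\beta$, the conditioning of the predictor, or the distance of any $\mu_{k\ell}$ from $1$. Taking $n=1$ covers nearly standardised features: the relative tail beyond $r_\star$ is then $O(r_\star^{3/2}\kappa^{1/2}(\chi-1))$.

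The next result shows that passing from rank to singular-value decay is unavoidable.

**Theorem 3.4 (Sharpness).** *For each $\beta>0$ there are instances of the masking model, with diagonal predictors, having the following properties.*

*(a) For any $d,N\ge2$: $r_{\rm tight}=1$, both $\chi-1$ and $\|AC-CA\|_F/(\|A\|_F\|C\|_F)$ are arbitrarily small, and $\operatorname{rank}W_+(t)=\min(d,N)$ for all $t$ and almost every initial state.*

*(b) For any $\chi>1$ and $n,j\ge1$: there is a $(0,j)$-cover, $r_\star=j$, $\kappa\le2\chi$, and some initial state has*

$$\sigma_{jn+1}(W_+(0))\ge\frac{\pi}{\sqrt j\,\log\chi}\exp\Big(-\frac{\pi^2n}{\log\chi}\Big)\|W_+(0)\|_F>0.$$

*(c) If $\chi\ge e^6$, one of the instances in (b) has $\operatorname{ERank}(W_+(0))\ge\frac18r_\star\log\chi$.*

The proof is in Appendix C. Taking $\chi$ large and then $n\to\infty$ in (b) shows that $\pi^2$ in $\delta_n$ cannot be replaced by any larger constant.

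### 3.4 Rank budget for arbitrary predictors

We now allow any invertible $W_p$ and any $C$, with $\bar M_2=p_{tgt}I$ as in (2). Define

$$R=p_{tgt}A^{-1/2}CA^{-1/2},\qquad \hat\mu_{k\ell}=\sigma_k(R)\,\sigma_\ell(W_p^{-1}),$$

and set $M=\max(1,\hat\mu_{11})$ and $m=\lceil1+\log M\rceil$. Under Assumption 3.1, the $\hat\mu_{k\ell}$ are the $|\mu_{k\ell}|$ after reordering. A *growing mode* is the $Z$-component of a possibly complex eigenvector of $\mathcal J$ whose eigenvalue has positive real part.

**Theorem 3.5 (Rank budget without symmetry).** *Let $0<\eta<1$, and let $0\le i\le d$ and $0\le j\le N$ satisfy $\hat\mu_{j+1,i+1}\le\eta$. There is a constant $c_\eta$, depending only on $\eta$, such that the following hold for every $\beta>0$.*

*(a) Every growing mode has effective rank at most $c_\eta(i+jm)$. If $\hat\mu_{11}<1$, every eigenvalue of $\mathcal J$ has negative real part.*

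*(b) Suppose the rightmost eigenvalues of $\mathcal J$ are $\lambda$ and $\bar\lambda$, possibly equal, with $\operatorname{Re}\lambda>0$. If the initial state has a non-zero component in their generalised eigenspace, then*

$$\lim_{T\to\infty}\exp\Big(\frac1T\int_0^T\log\operatorname{ERank}(Z(t))\,dt\Big)\le c_\eta(i+jm).$$

*If $\lambda$ is real, $\operatorname{ERank}(Z(t))$ itself converges.*

*(c) Let $\Gamma=\frac1{2\pi}\oint\|(\lambda-\mathcal J)^{-1}\|\,|d\lambda|$, taken over a contour in the open right half-plane that encloses the unstable eigenvalues, with states measured by $\|(Z,Z_a)\|_F$. For every initial state and every $t\ge0$,*

$$\|Z_+(t)\|_*\le\frac{\Gamma(\sqrt i+M\sqrt j)}{1-\eta}\,\|(Z_+(t),Z_{a,+}(t))\|_F .$$

*(d) The factor $m$ is necessary. For every $j\ge1$ there are instances with $\hat\mu_{j+1,1}=0$, arbitrarily large $m$, and a growing mode of effective rank at least $jm/14$.*

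The proof is in Appendix D. The least admissible $i+j$ is the matching number of $\{(k,\ell):\hat\mu_{k\ell}>\eta\}$.

Part (a) also sharpens the collapse certificate of De Melo Costa et al. (2026, Theorem A.2). That certificate requires $\sigma_1(C)\sigma_1(Q)/(\sigma_N(A)\sigma_d(P))<1$. This quantity is at least $\hat\mu_{11}$ times the condition number of $W_p$.

## 4 Discussion

Coupling affects the two predictions of the drive–decay theory differently. For a symmetric drive, the number of unstable directions is still the number of ratios above one. The directions themselves, however, rotate from one predictor mode to the next, so a single data mode can generate full rank. Theorem 3.3 confines this rotation to a neighbourhood of a small subspace. Under masking, the decay rate is set by the spread $\chi$ of the feature scales, however strongly the features are correlated. Standardising the features gives $\chi=1$ and restores an exact rank bound.

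**Limitations.** Like the corollary they extend, our results concern the linear flow with a fixed predictor. This is also the linearisation of joint training at collapse (De Melo Costa et al., 2026, Lemma 3.4), but we make no claim about later training and report no experiments. The upper and lower effective-rank bounds in Section 3.3 differ by the factor $\log(2\kappa r_\star)$. For non-symmetric predictors we need a margin $\eta<1$, and our constant $c_\eta$ is large. In that case the all-time statement controls only the nuclear norm and involves the transient constant $\Gamma$.

## 5 Conclusion

The algebraic rank budget of a linear JEPA depends on exact decoupling, but an effective-rank budget survives without it. The quantity that sets this budget is the matching number of the modes whose drive exceeds, or nearly exceeds, their decay.

## A Derivation of the Exact Count (Theorem 3.2)

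Fix $\ell$ and put $S=p_\ell A$ and $G=q_\ell C$. We call $w=W^\top v_\ell$ the $\ell$-th *row* of $W$, and set $w_a=W_a^\top v_\ell$. By (1), rows evolve independently:

$$\dot w=-Sw+Gw_a,\qquad\dot w_a=\beta(w-w_a).$$

Eliminating $w=w_a+\dot w_a/\beta$ gives a second-order equation with pencil

$$\mathcal Q(\lambda)=\lambda^2+\lambda(\beta+S)+\beta(S-G).$$

For $\operatorname{Re}\lambda\ge0$, the eigenvectors of the row system are $(y,\beta y/(\lambda+\beta))$ with $\mathcal Q(\lambda)y=0$ and $y\neq0$. We call $y$ an *unstable vector* when $\operatorname{Re}\lambda>0$.

The quadratic $y^*\mathcal Q(\cdot)y$ has real coefficients, and the two leading ones are positive. Its non-real roots therefore have negative real part. Hence every eigenvalue with $\operatorname{Re}\lambda\ge0$ is real.

A Jordan chain at $\lambda\ge0$ would give $\mathcal Q(\lambda)y=0$ and $\mathcal Q(\lambda)y'+\mathcal Q'(\lambda)y=0$. Multiplying by $y^*$ gives $y^*(2\lambda+\beta+S)y=0$, which is impossible. So these eigenvalues are semisimple.

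Each ordered eigenvalue of the symmetric matrix $\mathcal Q(\lambda)$ is continuous and strictly increasing on $[0,\infty)$, and tends to infinity. Thus $\sum_{\lambda>0}\dim\ker\mathcal Q(\lambda)$ equals the number of negative eigenvalues of $S-G$. This matrix is congruent to $\operatorname{diag}_k(p_\ell-q_\ell\rho_k)$, so that number is $|\{k:\mu_{k\ell}>1\}|$. Likewise, zero is an eigenvalue exactly when some $\mu_{k\ell}=1$. Summing over $\ell$ proves the theorem. $\square$

## B Full Proof of the Rank Budget (Theorem 3.3)

We use two standard facts. First, for $b\ge1$ and $n\ge1$ there are nodes $\xi_1,\dots,\xi_n\in[1,b]$ with

$$\max_{1\le\xi\le b}\prod_{k=1}^n\frac{|\xi-\xi_k|}{\xi+\xi_k}\le2\exp\Big(-\frac{\pi^2n}{2\log(4b)}\Big).\tag{3}$$

The nodes are Zolotarev's (see Wachspress, 2013), and the estimate is from Beckermann and Townsend (2017, Corollary 3.2 and Theorem 3.3).

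Second, write $N_\alpha(X)=\sum_k\sigma_k(X)^\alpha$ for $0<\alpha<1$. Shannon entropy is at most Rényi entropy of order $\alpha$, so

$$\operatorname{ERank}(X)^{1-\alpha}\le N_\alpha(X)/\|X\|_*^\alpha.\tag{4}$$

### B.1 Step 1 – Conditioning of the unstable vectors

**Lemma B.1.** *Suppose a row has $u$ positive eigenvalues. It has real unstable vectors $y_1,\dots,y_u$, spanning all its unstable vectors, such that $\sum_a|c_a|\,|y_a|\le\sqrt{u\kappa}\,|\sum_ac_ay_a|$ for all real $c_a$.*

*Proof.* In each $\ker\mathcal Q(\lambda)$ with $\lambda>0$, choose a basis orthonormal for the form $2\lambda+\beta+S$. For $\lambda_a\ne\lambda_b$, divide the identity $y_a^\top(\mathcal Q(\lambda_a)-\mathcal Q(\lambda_b))y_b=0$ by $\lambda_a-\lambda_b$. Together these give

$$y_a^\top(\lambda_a+\lambda_b+\beta+S)y_b=\mathbf 1_{a=b}.$$

Let $s_-\le s_+$ be the extreme eigenvalues of $\beta+S$, so that $s_+\le\kappa s_-$. Put $K=(y_a^\top y_b)_{ab}$ and $\Lambda=\operatorname{diag}(\lambda_a+s_+/2)$. Then $\Lambda K+K\Lambda\succeq I$, and hence

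$$K=\int_0^\infty e^{-t\Lambda}(\Lambda K+K\Lambda)e^{-t\Lambda}\,dt\succeq(2\Lambda)^{-1}.$$

Also $|y_a|^2\le(2\lambda_a+s_-)^{-1}\le\kappa(2\lambda_a+s_+)^{-1}$. Therefore $\sum_ac_a^2|y_a|^2\le\kappa\,c^\top Kc$, and Cauchy–Schwarz finishes the proof. $\square$

### B.2 Step 2 – A width bound without a spectral gap

**Lemma B.2.** *Let $H$ be real, symmetric and invertible, with at most $j$ positive eigenvalues. Let $E$ be real symmetric with $0\preceq E\preceq I$, and put $B_x=I+(x-1)E$. For each $n\ge1$ there is a subspace $\mathcal V\subset\mathbb R^N$ of dimension at most $jn$ such that*

$$\operatorname{dist}(y,\mathcal V)\le8j(n+1)\chi\,\delta_n|y|$$

*whenever $Hy=\zeta B_xy$ with $\zeta>0$ and $x\in[1,\chi]$.*

*Proof. Continuation.* For $x\in\Omega=\mathbb C\setminus(-\infty,0]$, put

$$\phi=\tfrac12\arg x,\qquad B'=e^{-\mathrm i\phi}B_x,\qquad \varrho=\min(1,|x|)\cos\phi .$$

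The Hermitian part of $B'$ is $\cos\phi\,(I-E+|x|E)\succeq\varrho I$. Taking the imaginary part of $v^*(\mathrm i\omega B'-H)v$ gives

$$\|(\mathrm i\omega B'-H)^{-1}\|\le\frac1{\varrho|\omega|}\qquad(\omega\in\mathbb R\setminus\{0\}).\tag{5}$$

Since $H$ is invertible, $B'^{-1}H$ has no eigenvalue on the imaginary axis. As $\Omega$ is connected, the number of its eigenvalues in the right half-plane equals the number at $x=1$, which is at most $j$.

Let $F(x)$ be the sum of the residues of $\zeta\mapsto(\zeta B_x-H)^{-1}$ in the half-plane $\operatorname{Re}(e^{\mathrm i\phi}\zeta)>0$. Locally in $x$ this is an integral over a fixed contour, so $F$ is holomorphic on $\Omega$. The matrix $F(x)B_x$ is the corresponding Riesz projection of $B_x^{-1}H$. Hence, for $x>0$, the matrix $F(x)$ is real and has rank at most $j$, and $F(x)B_xy=y$ for the vectors in the statement.

*A uniform bound.* We claim that

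$$\|F(x)\|\le2j/\varrho.\tag{6}$$

For unit vectors $u,v$, let $\psi(\zeta)=\zeta\,u^*(\zeta B'-H)^{-1}v$. This rational function is bounded at infinity, and $|\psi|\le1/\varrho$ on the imaginary axis by (5). Its poles in the right half-plane have total order at most $j$. Let $\psi_+$ be the sum of its principal parts there.

Up to a unimodular factor, $u^*F(x)v$ is the sum of the residues of $\psi_+(\zeta)/\zeta$ at those poles. Since $\psi_+(\zeta)/\zeta=O(|\zeta|^{-2})$, this sum equals $-\psi_+(0)$.

On the imaginary axis, write $\psi_+(\zeta)=\int_0^\infty h(t)e^{\zeta t}dt$. Here $h$ is a decaying exponential polynomial of total order at most $j$. The operator $\mathsf H$ on $L^2(0,\infty)$ with kernel $h(s+t)$ therefore has rank at most $j$, and

$$\operatorname{tr}\mathsf H=\int_0^\infty h(2t)\,dt=\tfrac12\psi_+(0).$$

The convolution kernel with symbol $\psi-\psi_+$ is supported in $(-\infty,0]$. Up to a reflection, $\mathsf H$ is thus the compression, from $L^2(-\infty,0)$ to $L^2(0,\infty)$, of the convolution with symbol $\psi$. Plancherel's theorem gives $\|\mathsf H\|\le1/\varrho$. Hence $|\psi_+(0)|\le2j/\varrho$, which proves (6).

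*Interpolation.* Put $a=n/(n+1)$. For $\operatorname{Re}\xi>0$, set $x=\xi^{2a}$ and

$$\Phi(\xi)=\Big(\frac{\sqrt x}{1+\sqrt x}\Big)^2F(x).$$

Since $\operatorname{Re}\sqrt x>0$, the scalar factor has modulus at most $\min(1,|x|)$. For $x\ge1$ it is at least $1/4$. Moreover, $\cos\phi\ge\sin\frac{\pi}{2(n+1)}\ge\frac1{n+1}$. By (6), $\|\Phi\|\le2j(n+1)$ on the right half-plane.

Given distinct positive nodes $\xi_1,\dots,\xi_n$, let $\mathcal V$ be the sum of the ranges of the $\Phi(\xi_k)$, so $\dim\mathcal V\le jn$. Let $\Pi$ project orthogonally onto $\mathcal V^\perp$. The bounded holomorphic function $\Pi\Phi$ vanishes at the nodes. Dividing by the Blaschke product and applying the maximum principle gives

$$\|\Pi\Phi(\xi)\|\le2j(n+1)\prod_k\Big|\frac{\xi-\xi_k}{\xi+\xi_k}\Big|.$$

The interval $x\in[1,\chi]$ corresponds to $\xi\in[1,b]$ with $b=\chi^{1/(2a)}\le\chi$. Since $y=F(x)B_xy$ and $\|B_x\|\le\chi$,

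$$|\Pi y|\le8j(n+1)\chi\,|y|\max_{1\le\xi\le b}\prod_k\Big|\frac{\xi-\xi_k}{\xi+\xi_k}\Big|.$$

By perturbing the nodes and using compactness of the Grassmannian, such a $\mathcal V$ also exists when nodes repeat.

We have $2\log(4b)\le a^{-1}\log(16\chi)$ and $na\ge n-1$, so the nodes of (3) give the first term in $\delta_n$. Placing all nodes at $\sqrt\chi$ gives the second. $\square$

### B.3 Step 3 – One pencil for all uncovered rows

Fix an $(i,j)$-cover. Let $j_+$ and $j_-$ count its data modes with $\rho_k>0$ and $\rho_k<0$, respectively.

Consider the rows outside the cover with $q_\ell>0$, and suppose that at least one has an unstable vector. Let $\tau_*$ be the least value of $p_\ell/q_\ell$ among these rows. Every $k$ with $\rho_k>\tau_*$ forms a pair in $\mathcal U$ with an uncovered row, so it belongs to the cover. There are thus at most $j_+$ such $k$.

For an unstable vector of one of these rows, $\mathcal Q(\lambda)y=0$ reads

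$$Cy=(s+\tau A)y,\qquad s=\frac{\lambda(\lambda+\beta)}{\beta q_\ell}>0,\qquad\tau=\Big(1+\frac\lambda\beta\Big)\frac{p_\ell}{q_\ell}>\tau_*.\tag{7}$$

Only finitely many values of $\tau$ occur. Choose $\tau_0>\tau_*$ smaller than all of them and different from every $\rho_k$. Then $H=C-\tau_0A$ is invertible and has at most $j_+$ positive eigenvalues, and

$$Hy=\big(s+(\tau-\tau_0)A\big)y.$$

In the masking model, (2) turns (7) into $(1-p\tau)Cy=(s+\tau p(1-p)D)y$. Since $C\succeq0$, this forces $p\tau<1$. Substituting into $H=(1-p\tau_0)C-\tau_0p(1-p)D$ gives

$$Hy=\frac{(1-p\tau_0)s+p(1-p)(\tau-\tau_0)D}{1-p\tau}\,y.$$

In both cases $Hy=(g_0+g_1E_0)y$ with $g_0,g_1>0$, where $E_0$ is $A$ or $D$ and has condition number $\chi$. Write $E_0=e_0(I+(\chi-1)E)$ with $e_0>0$ and $0\preceq E\preceq I$. Then

$$Hy=\zeta B_xy,\qquad\zeta=g_0+g_1e_0,\qquad x=1+(\chi-1)g_1e_0/\zeta\in[1,\chi].$$

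The matrices $H$ and $E$ do not depend on the row. Lemma B.2 therefore gives a single subspace, of dimension at most $j_+n$, that approximates all these unstable vectors.

Replacing $(C,q_\ell)$ by $(-C,-q_\ell)$ treats the rows with $q_\ell<0$, using at most $j_-n$ further dimensions. Rows with $q_\ell=0$ do not grow. Let $\mathcal V$ be the sum of the two subspaces.

### B.4 Step 4 – The singular-value bound

By Appendix A, an uncovered row has at most $j$ positive eigenvalues. The corresponding row $w$ of $W_+(t)$ is a combination of its unstable vectors. Lemma B.1 and Step 3 give

$$\operatorname{dist}(w,\mathcal V)\le\sqrt{j\kappa}\cdot8j(n+1)\chi\delta_n|w|=\varepsilon_n|w|.$$

Keep the $i$ covered rows and project the others onto $\mathcal V$. The result has rank at most $i+jn$ and is within $\varepsilon_n\|W_+(t)\|_F$ of $W_+(t)$ in Frobenius norm. The Eckart–Young theorem gives (a).

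### B.5 Step 5 – The effective rank

Take a cover with $i+j=r_\star$. If $j=0$ the rank is at most $i$, so assume $j\ge1$. Normalise $\|W_+\|_F=1$, so that $\|W_+\|_*\ge1$.

By (a) and Hölder's inequality, the indices in $(i+jn,\,i+j(n+1)]$ contribute at most $j^{3/4}\varepsilon_n^{1/2}$ to $N_{1/2}(W_+)$. The first $i+jn_0$ indices contribute at most $\sqrt{(i+jn_0)\|W_+\|_*}$. Put $L=\log(16\chi)/\pi^2\ge1/4$. Then (4) and $\chi\le\kappa$ give

$$\sqrt{\operatorname{ERank}(W_+)}\le\sqrt{i+jn_0}+4j^{3/2}\kappa^{3/4}\sum_{n\ge n_0}\sqrt{n+1}\,e^{-(n-1)/(2L)}.$$

The sum is $O(L^{3/2}e^{-(n_0-1)/(4L)})$, and $L=O(\kappa)$. For $n_0=1+\lceil c_1L\log(2j\kappa)\rceil$ with a large absolute constant $c_1$, the second term is at most $1$. This proves the bound for $W_+$.

Passing to $Z_+=W_+A^{1/2}$ multiplies $\varepsilon_n$ by at most $\sqrt\kappa$, which only changes $c_1$. Finally, $\|W_+(t)\|_F\to\infty$ while $W_-(t)$ stays bounded. The effective rank is scale invariant and uniformly continuous on the unit sphere. Hence $\operatorname{ERank}(W(t))-\operatorname{ERank}(W_+(t))\to0$, and likewise for $Z$. This proves (b).

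### B.6 Step 6 – The commuting case

Let $u_k$ be a common orthonormal eigenbasis of $A$ and $C$. The flow splits into planar systems indexed by $(k,\ell)$. The entry $v_\ell^\top W_+(t)u_k$ vanishes off $\mathcal U$. On $\mathcal U$ it equals $a_{k\ell}e^{\lambda_{k\ell}t}$, where the $a_{k\ell}$ are independent linear functionals of the initial state.

A matrix supported on $i$ rows and $j$ columns has rank at most $i+j$. A matching of size $r_\star$ selects a minor that is a non-zero polynomial in the $a_{k\ell}$, and this minor vanishes only on a null set. This proves (c). $\square$

## C Proof of the Lower Bounds (Theorem 3.4)

**The instance.** We use equicorrelated features of unequal scale. Let $D=\operatorname{diag}(D_k)\succ0$, $f_k=\sqrt{D_k}$ and $0<\epsilon<1$. Put

$$\Sigma=(1-\epsilon)D+\epsilon ff^\top,\qquad p_{tgt}=1 .$$

By (2),

$$C-\tau A=p\epsilon(1-p\tau)ff^\top-p(1-p\epsilon)(\tau-\rho_2)D,\qquad\rho_2=\frac{1-\epsilon}{1-p\epsilon}<1.\tag{8}$$

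The eigenvalues of $A^{-1}C$ are $e/(1-p+pe)$, where $e$ runs over the eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$. They are therefore $\rho_2$, with multiplicity $N-1$, and one larger value $\rho_1$.

Take $W_p=\operatorname{diag}(\nu_\ell)$ with every $\nu_\ell\in(\rho_2,\rho_1)$. Then $\mathcal U=\{1\}\times\{1,\dots,d\}$, so $r_{\rm tight}=r_\star=1$. By (7) and (8), the unstable vector of a row with parameter $\nu$ is proportional to $(D+z)^{-1}f$, where

$$z=\frac{s}{p(1-p\epsilon)(\tau-\rho_2)}.$$

The positive eigenvalue $\lambda$ is simple and depends continuously on $\nu\in[\rho_2,\rho_1)$. By Theorem 3.2 it tends to $0$ as $\nu\uparrow\rho_1$, so $z\to0$. At $\nu=\rho_2$,

$$z=\frac{\lambda+\beta}{p(1-p\epsilon)\rho_2^2}>\beta .$$

Thus any $z_1,\dots,z_d\in(0,\beta)$ can be realised, and then

$$W_+(t)_{\ell k}=a_\ell\,e^{\lambda_\ell t}\,\frac{\sqrt{z_\ell D_k}}{z_\ell+D_k},\tag{9}$$

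where the $a_\ell$ are independent linear functionals of the initial state.

**Part (a).** Choose distinct $z_\ell$ and distinct $D_k$. When all $a_\ell\ne0$, (9) is a diagonally scaled Cauchy matrix and has full rank. As $D\to I$, both $\chi-1$ and the relative commutator tend to zero.

**Part (b).** Let $d=N=n+1$ and $h=(\log\chi)/n$. Choose $D_k=z_k=z_1e^{h(k-1)}$ with $z_1\chi<\beta$, and set every $a_\ell=1$. For small $\epsilon$ we have $\kappa\le2\chi$.

Now $W_+(0)$ is the Toeplitz matrix with entries $g(h(k-\ell))$, where $g(u)=1/(2\cosh(u/2))$. Its Frobenius norm is at most $(n+1)/2\le n$. The Fourier transform of $g$ is $\pi/\cosh(\pi\omega)$. By Poisson summation, the symbol at $|\varphi|\le\pi$ is

$$\frac\pi h\sum_{k\in\mathbb Z}\frac1{\cosh(\pi(\varphi+2\pi k)/h)}\ge\frac\pi he^{-\pi^2/h}.$$

Every eigenvalue of $W_+(0)$ is at least this large, which proves (b) for $j=1$. For general $j$, take the direct sum of $j$ copies of $\Sigma$, $W_p$ and the initial state. Then $\mathcal U$ pairs $j$ data modes with all predictor modes, and the Frobenius norm grows by $\sqrt j$.

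**Part (c).** Take $n=\lfloor(\log\chi)/6\rfloor$, so that $h\ge6$. The positive definite matrix $2W_+(0)$ has unit diagonal, and its off-diagonal row sums are at most $4/(e^3-1)<1/3$. Since $\operatorname{ERank}(X)\ge\|X\|_*/\sigma_1(X)$, its effective rank is at least $\frac34j(n+1)\ge\frac18j\log\chi$. $\square$

## D Full Proof of the Budget for Arbitrary Predictors (Theorem 3.5)

We use the inequality $N_\alpha(X+Y)\le N_\alpha(X)+N_\alpha(Y)$ for $0<\alpha\le1$ (McCarthy, 1967).

### D.1 Step 1 – A Sylvester map that contracts the nuclear norm

**Lemma D.1.** *Let $\Lambda\succeq I$ be Hermitian and let $B+B^*\succeq0$. Let $T(X)$ be the unique solution $Y$ of $\Lambda^2Y+YB=\Lambda X$, and let $\frac12\le\alpha<1$.*

*(i) $\|T(X)\|_*\le\|X\|_*/\lambda_{\min}(\Lambda)$.*

*(ii) Suppose $\operatorname{rank}X\le j$, $\|T(X)\|_*\le1$ and $\|X\|_*\le M$, where $M\ge1$. Then $N_\alpha(T(X))\le(144jm)^{1-\alpha}$, with $m=\lceil1+\log M\rceil$.*

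*(iii) $N_\alpha(T(X))\le144^{1-\alpha}N_\alpha(X)$ for every $X$.*

*Proof.* The solution is unique because $\Lambda^2$ and $-B$ have disjoint spectra.

(i) Let $u,v$ be top left and right singular vectors of $Y$. Then

$$\sigma_1(Y)\big(|\Lambda u|^2+v^*Bv\big)=(\Lambda u)^*Xv.$$

Taking real parts gives $\sigma_1(Y)\le\sigma_1(X)/|\Lambda u|\le\sigma_1(X)/\lambda_{\min}(\Lambda)$. The Frobenius adjoint of $T$ has the same form with $B^*$ in place of $B$, so it obeys the same bound. Duality gives (i).

(ii) Fix an integer $k\ge1$, and put $L=Me^k$ and $n=mk^2$. The equation splits along the spectral subspaces of $\Lambda$. By (i), the part of $Y$ on which $\Lambda>L$ has nuclear norm at most $e^{-k}$. Let $Y'$ be the remaining part, and restrict $\Lambda$ accordingly.

For $\xi>0$ and $b_\xi(x)=(x-\xi)/(x+\xi)$, we have the alternating-direction identity

$$Y'-b_\xi(\Lambda^2)Y'b_\xi(B)=2\xi(\Lambda^2+\xi)^{-1}(\Lambda^2Y'+Y'B)(B+\xi)^{-1}.$$

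The right side has rank at most $j$. The matrix $Y''=b_\xi(\Lambda^2)Y'b_\xi(B)$ again satisfies $\operatorname{rank}(\Lambda^2Y''+Y''B)\le j$, and $\|b_\xi(B)\|\le1$.

Iterate over the $n$ nodes of (3) for the interval $[1,L^2]$. This approximates $Y'$ by a matrix of rank at most $jn$, with nuclear error at most $2\exp(-\pi^2n/(4\log(2L)))$. Since $\log(2L)\le m+k\le2mk$, the error is at most $2e^{-k}$. Hence

$$\sum_{l>jmk^2}\sigma_l(Y)\le3e^{-k},$$

and this also holds for $k=0$.

Apply Cauchy–Schwarz on the blocks $(jmk^2,\,jm(k+1)^2]$, using $\sqrt{2k+1}\le k+1$:

$$N_{1/2}(Y)\le\sqrt{3jm}\sum_{k\ge0}(k+1)e^{-k/2}\le12\sqrt{jm}.$$

Hölder's inequality gives $N_\alpha(Y)\le\|Y\|_*^{2\alpha-1}N_{1/2}(Y)^{2-2\alpha}\le(144jm)^{1-\alpha}$.

(iii) By (i), part (ii) applies with $j=M=m=1$ to every rank-one matrix of unit norm. Expand $X$ in its singular value decomposition and use subadditivity. $\square$

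### D.2 Step 2 – Growing modes

In the variables $Z=WA^{1/2}$ and $Z_a=W_aA^{1/2}$, the flow is

$$\dot ZA^{-1}+PZ=W_p^\top Z_aR,\qquad\dot Z_a=\beta(Z-Z_a).$$

An eigenvector with $\operatorname{Re}\lambda\ge0$ has $Z\ne0$ and $Z_a=\theta Z$, where $\theta=\beta/(\lambda+\beta)$ and $|\theta|\le1$. Write $W_p=OP^{1/2}$ with $O$ orthogonal. Then

$$PZ+Z(\lambda A^{-1})=P^{1/2}\,\theta O^\top ZR.\tag{10}$$

Let $\Pi$ be the orthogonal projection that removes $i$ eigenvectors of $P$ with the smallest eigenvalues. If $i=d$, then $\Pi=0$ and the maps $\mathcal T_0,\mathcal T_1$ below are taken to be zero. Otherwise put $\nu=1/\sigma_{i+1}(W_p^{-1})$. Truncating the singular value decomposition gives

$$R/\nu=R_0+R_1,\qquad\sigma_1(R_0)\le\eta,\qquad\operatorname{rank}R_1\le j,\qquad\sigma_1(R_1)\le M.$$

Let $T$ be the map of Lemma D.1 with $\Lambda=P^{1/2}/\nu$ on the range of $\Pi$, and $B=\lambda A^{-1}/\nu^2$. Define $\mathcal T_eX=T(\theta\Pi O^\top XR_e)$ for $e=0,1$. Equation (10) gives

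$$Z=(I-\Pi)Z+\mathcal T_0Z+\mathcal T_1Z.\tag{11}$$

By Lemma D.1, for every $X$,

$$\|\mathcal T_0X\|_*\le\eta\|X\|_*,\qquad N_\alpha(\mathcal T_0X)\le\vartheta N_\alpha(X),\qquad\vartheta:=144^{1-\alpha}\eta^\alpha.\tag{12}$$

Fix $\alpha\in[\frac12,1)$, depending only on $\eta$, such that $\vartheta<1$.

If $\hat\mu_{11}<1$, we may take $i=j=0$ and $\hat\mu_{11}\le\eta<1$. Then (11) and (12) give $\|Z\|_*\le\eta\|Z\|_*$, so no such eigenvector exists.

In general, normalise $\|Z\|_*=1$. The first term of (11) has rank at most $i$ and nuclear norm at most $1$, so it has $N_\alpha\le i^{1-\alpha}$. The last term satisfies $\|\mathcal T_1Z\|_*=\|\Pi Z-\mathcal T_0Z\|_*\le2$. Lemma D.1(ii), applied to $\frac12\theta\Pi O^\top ZR_1$, gives $N_\alpha(\mathcal T_1Z)\le2(144jm)^{1-\alpha}$. Subadditivity in (11) now yields

$$N_\alpha(Z)\le\frac3{1-\vartheta}\big(144(i+jm)\big)^{1-\alpha}.\tag{13}$$

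By (4), part (a) holds with $c_\eta=144\,(12/(1-\vartheta))^{1/(1-\alpha)}$.

### D.3 Step 3 – Long-time behaviour

Under the hypothesis of (b), the Jordan form gives a growing mode $X$ with $\|X\|_*=1$, a constant $c>0$ and an integer $k\ge0$ such that

$$Z(t)=c\,t^ke^{t\operatorname{Re}\lambda}\big(X_{t\operatorname{Im}\lambda}+o(1)\big),\qquad X_\varphi:=\operatorname{Re}(e^{\mathrm i\varphi}X).$$

If $\lambda$ is real, then $X$ is real and $\operatorname{ERank}(Z(t))\to\operatorname{ERank}(X)$.

Otherwise, one of $X_0$ and $X_{\pi/2}$ has nuclear norm at least $\frac12$. Applying a norming functional for it gives $\|X_\varphi\|_*\ge\frac12|\cos(\varphi-\varphi_0)|$ for some $\varphi_0$. Also $N_\alpha(X_\varphi)\le2^{1-\alpha}N_\alpha(X)$. By (4),

$$\operatorname{ERank}(X_\varphi)^{1-\alpha}\le\frac{2N_\alpha(X)}{|\cos(\varphi-\varphi_0)|}.$$

The function $\log\operatorname{ERank}$ is bounded, scale invariant and continuous away from zero, and $X_\varphi$ vanishes for at most two phases. So the time average in (b) converges to the average of $\log\operatorname{ERank}(X_\varphi)$ over $\varphi$. The mean of $-\log|\cos\varphi|$ is $\log2$. The limit in (b) is therefore at most $(4N_\alpha(X))^{1/(1-\alpha)}$, and (13) proves (b).

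### D.4 Step 4 – All times

Fix $t$, and let $X(\lambda)$ be the $Z$-component of $(\lambda-\mathcal J)^{-1}(Z_+(t),Z_{a,+}(t))$. Then $Z_+(t)=\frac1{2\pi\mathrm i}\oint X(\lambda)\,d\lambda$.

Eliminating the target component shows that $X$ satisfies (10) with the extra right-hand term

$$Z_+(t)A^{-1}+\frac{W_p^\top Z_{a,+}(t)R}{\lambda+\beta},$$

which is holomorphic for $\operatorname{Re}\lambda>0$. By (12), $(I-\mathcal T_0)^{-1}$ is also holomorphic there, and it expands the nuclear norm by at most $1/(1-\eta)$. The extra term thus integrates to zero, leaving

$$Z_+(t)=\frac1{2\pi\mathrm i}\oint(I-\mathcal T_0)^{-1}\big[(I-\Pi)X+\mathcal T_1X\big]\,d\lambda.$$

Finally, $\|(I-\Pi)X\|_*\le\sqrt i\,\|X\|_F$ and $\|\mathcal T_1X\|_*\le\|XR_1\|_*\le M\sqrt j\,\|X\|_F$. This proves (c).

### D.5 Step 5 – Necessity of the logarithm

Let $d=N=n$, $\beta=p_{tgt}=1$ and $\nu_k=100^k$. Put $W_p=\operatorname{diag}(\nu_k)$ and $A=W_p^{-2}$. The system

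$$\sum_k\frac{2\nu_\ell\nu_k}{\nu_\ell^2+\nu_k^2}\,w_k=1\qquad(1\le\ell\le n)$$

has unit diagonal and off-diagonal row sums at most $4/99$. Its solution therefore satisfies $|w_k-1|<0.05$.

Put $g_k=\sqrt{2w_k\nu_k}$, and choose $C$ so that $R=2gg^\top$. Define

$$Z_{\ell k}=\sqrt{w_k}\;\frac{2\nu_\ell^{3/2}\nu_k^{1/2}}{\nu_\ell^2+\nu_k^2}.$$

Then $(Zg)_\ell=\sqrt{2\nu_\ell}$, so $(\nu_\ell^2+\nu_k^2)Z_{\ell k}=\nu_\ell(Zg)_\ell\,g_k$. This is (10) with $\lambda=1$, so $Z$ is a growing mode.

The matrix $Z\operatorname{diag}(w_k^{-1/2})$ has unit diagonal. Its off-diagonal row and column sums are at most $2/9+2/999<1/4$. Hence $Z$ has condition number below $2$, and $\operatorname{ERank}(Z)\ge n/2$.

On the other hand, $\hat\mu_{2,1}=0$, and $M=2|g|^2/100$ tends to infinity with $n$ and is at most $100^n$. Thus $m\le7n$ and $\operatorname{ERank}(Z)\ge m/14$. A direct sum of $j$ copies proves (d). $\square$
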